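# Alternating proximal gradient descent for submodular coupling terms: a dimension-free length bound without the Kurdyka-Łojasiewicz property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence of alternating proximal methods on nonconvex problems is usually derived from the Kurdyka-Łojasiewicz property, for bounded iterates, with constants that are not controlled as the dimension grows. We prove a bound of a different kind for submodular objectives. When a linear term with a scalar weight $\lambda\in[a,b]$ is added to the objective, the integral over $\lambda$ of the $\ell_1$ length of the iterates is at most the decrease of the objective for $\lambda=a$ plus its decrease for $\lambda=b$. The inequality is sharp and holds for every initial point and every order of the updates. It needs neither the Kurdyka-Łojasiewicz property, nor bounded iterates, nor a smooth coupling term. It applies to the ASAP algorithm of Nikolova and Tan for multiplicative image decomposition with difference regularizers. There, the distance travelled per pixel, averaged over $\lambda$, is bounded independently of the image size. On an infinite stationary random image, for almost every $\lambda$, all pixels converge almost surely.

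**Keywords** Alternating minimization, Block coordinate descent, Finite length, Hadamard product, Half-quadratic minimization, Nonconvex-nonsmooth optimization, Submodular functions

## 1 Introduction

Many imaging tasks lead to problems of the form

$$\text{minimize}_{z\in\mathbb R^d}\ \ J(z)=F(z)+H(z),\tag{1}$$

where $z=(z_{(1)},\dots,z_{(N)})$ is split into blocks, $F$ is smooth, and $H$ is easy to minimize in each block. Our guiding case is the decomposition of an image $w$ into a Hadamard (pixelwise) product $x\circ y$, which occurs in fringe removal [17] and in Retinex models [22]. Then $z=(x,y)$, the function $F$ gathers the regularizers of the two factors, and $H$ contains the biconvex term $\frac\eta2\|x\circ y-w\|^2$ and the range constraints. The problem is nonconvex, and $d$ is twice the number of pixels.

### 1.1 Alternating proximal schemes

We consider schemes which pick a block $i$, freeze the other blocks, and compute

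$$z^k\in\arg\min_z\Big\{\langle\nabla F(z^{k-1}),z\rangle+H(z)+\frac1{2\tau_i}\|z-z^{k-1}\|^2\Big\}.\tag{2}$$

When $F$ is a sum of block regularizers and $H$ is the coupling term, (2) is the Alternating Structure-Adapted Proximal gradient descent (ASAP) of Nikolova and Tan [15]. When $F$ is the coupling term and $H$ is block separable, it is the proximal linearized method of [4, 23] with constant steps. For $F=0$ it is proximal block coordinate descent [1].

### 1.2 Review of related literature

The decrease of $J$ gives $\sum_k\|z^k-z^{k-1}\|^2<\infty$, which does not imply convergence. The standard way to remove the squares is the Kurdyka-Łojasiewicz (KŁ) property [2]. It is used in [15], together with bounded iterates, a Lipschitz condition on the gradient of the coupling term, and sequential updates.

Some of these hypotheses have since been relaxed for related methods. For small steps, boundedness of the iterates can be replaced by boundedness of the continuous trajectories [11, 12]. Random rules without mandatory sweeps are treated in [24]. These results still rest on the KŁ property and are not uniform in $d$. The explicit length bounds for gradient trajectories of polynomials are exponential in $d$ [5]. Dimension-free bounds are available when linear convergence or a Polyak-Łojasiewicz inequality is assumed [9].

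A second line of work uses order. Topkis showed that minimizers of submodular functions are monotone in their parameters [19], and that best-response iterations started at an extreme point are monotone in time [20]. See [3] for an account of submodular minimization in continuous variables. Koehler [13] obtained dimension-free rates for ferromagnetic mean-field iterations with fields of one sign, again from an extreme point. For cooperative irreducible flows, Hirsch [10] proved that almost every bounded orbit approaches the set of equilibria.

On infinite lattices, energy arguments show that each site of a zero-temperature spin system makes finitely many energy-lowering changes [6]. For continuous variables moving by small steps, such arguments control only the squared steps. For extended dissipative equations in one or two space dimensions, they give convergence to the set of equilibria on time average [7].

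### 1.3 Motivation and main results

In [15], ASAP is run on images with $424\times1000$ pixels. Its step-sizes and its cost per pixel do not depend on the size of the image, but its convergence theorem gives nothing that is uniform in the size. Does an average pixel travel a bounded distance as the image grows? On an infinite image, do the pixels converge at all?

We answer these questions in two steps. First, the Hadamard model with difference regularizers becomes submodular after the change $x\mapsto-x$, on a region that ASAP never leaves. Second, for submodular objectives, we compare the runs of the algorithm on

$$J_\lambda(z):=J(z)-\lambda\sum_{j=1}^dz_j,\qquad\lambda\in[a,b].\tag{3}$$

Our main result, Theorem 2, gives

$$\int_a^b\sum_{k=1}^{\infty}\|z^k(\lambda)-z^{k-1}(\lambda)\|_1\,d\lambda\ \le\ \big(J_a(z^0)-\inf J_a\big)+\big(J_b(z^0)-\inf J_b\big).\tag{4}$$

The initial point is arbitrary, so the iterates may oscillate in time. We know of no earlier bound of this type.

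– For almost every $\lambda$ the iterates have finite length. This holds for any order of the updates, without the KŁ property, boundedness, or any smoothness or convexity of $H$.

– For images, the right side of (4) is at most a constant times the number of pixels. Hence the length per pixel is bounded independently of the size. The best mean residual after $K$ iterations is $O(1/K)$, where the decrease of $J$ gives $O(1/\sqrt K)$ (Theorem 4).

– On an infinite stationary image every pixel converges (Theorem 5).

For smooth coupling terms we add a dimension-free error bound, valid from the first iteration, and linear convergence to a strict local minimizer (Theorem 3).

The results hold for almost every, or for most, values of the single scalar $\lambda$, which is fixed during the run. The interval $[a,b]$ may be arbitrarily short, but no such theorem holds for a prescribed value (Remark 2). The idea of gaining estimates for almost every value of a parameter from monotonicity is familiar from Struwe's work [18].

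### 1.4 Outline

Section 2 states the assumptions and the algorithm. Section 3 collects three auxiliary facts. The length inequality is proved for exact block minimization in section 4 and transferred to ASAP in section 5. Section 6 treats Hadamard coupling terms.

## 2 The problem and examples

**Notations** Inequalities between vectors, the minimum $u\wedge v$, the maximum $u\vee v$ and $u_+:=u\vee0$ are componentwise. We set $[u,v]:=\{\omega\mid u\le\omega\le v\}$ and $\mathbf 1:=(1,\dots,1)$. The Euclidean norm is $\|\cdot\|$, and $\operatorname{dist}_p$ is the distance for $\|\cdot\|_p$. For a set of indices $I$, $u+\mathbb R^I$ is the set of vectors that agree with $u$ outside $I$. The blocks are given by a partition $B_1,\dots,B_N$ of $\{1,\dots,d\}$, and $\nabla_i$ is the gradient in block $i$. A box $\mathcal D$ is a product of closed intervals; $\chi_{\mathcal D}$ is its indicator function and $\mathcal N_{\mathcal D}$ its normal cone.

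### 2.1 The optimization model and the algorithm

**Definition 1.** A function $\Phi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is *submodular* if

$$\Phi(u\wedge v)+\Phi(u\vee v)\le\Phi(u)+\Phi(v)\qquad\forall\,u,v.$$

A real-valued function is *supermodular* if its opposite is submodular.

Sums of submodular functions are submodular, and the domain of a submodular function is stable under $\wedge$ and $\vee$. A $C^2$ function on a box is submodular if and only if its mixed second derivatives are nonpositive [19].

**Assumption (S)**

(a) $H:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and submodular;

(b) $F(z)=\sum_\alpha f_\alpha(z_{S_\alpha})$ is a finite sum, where each $S_\alpha$ contains one or two indices and $f_\alpha:\mathbb R^{S_\alpha}\to\mathbb R$ is submodular with an $L_\alpha$-Lipschitz gradient;

(c) $a<b$, and the functions $J_a$ and $J_b$ in (3) are lower bounded.

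For each block we set

$$\mathrm L_i:=\max_{j\in B_i}\sum_{\alpha:\,j\in S_\alpha}L_\alpha .$$

By the Cauchy-Schwarz inequality, $\nabla_iF$ is $\mathrm L_i$-Lipschitz in $z_{(i)}$, and $\nabla F$ is Lipschitz with constant $\max_i\mathrm L_i$.

> **Algorithm 1** ASAP applied to $J_\lambda$
>
> **Initialization:** $z^0\in\operatorname{dom}H$, step-sizes $\tau_i>0$ with $\tau_i\mathrm L_i<1$, and a sequence of blocks $i_1,i_2,\dots$, all independent of $\lambda$.
>
> **General Step:** for $k=1,2,\dots$ and $i=i_k$, choose
> $$z^k\in\underset{z\in z^{k-1}+\mathbb R^{B_i}}{\arg\min}\Big\{\langle\nabla F(z^{k-1})-\lambda\mathbf 1,z\rangle+H(z)+\frac1{2\tau_i}\|z-z^{k-1}\|^2\Big\}.\tag{5}$$

Up to an additive constant, the function in (5) majorizes $J_\lambda(z)+\frac12(1/\tau_i-\mathrm L_i)\|z-z^{k-1}\|^2$, with equality at $z^{k-1}$. For $\lambda\in[a,b]$, $J_\lambda$ is lower bounded by (S)(c). Hence a minimizer exists and $J_\lambda(z^k)$ is nonincreasing. If there are several minimizers, any one may be chosen. We write $z^k(\lambda)$ for the iterates.

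### 2.2 Illustration: a family of objective functions

**Example 1.** The following terms are submodular. They can be put in $H$, or in $F$ when their gradient is Lipschitz.

(i) Any proper lower semicontinuous function of one coordinate. This includes nonconvex data terms, the $\ell_0$ penalty, and constraints to an interval or to a finite set of labels.

(ii) $\psi(z_j-z_l)$ with $\psi:\mathbb R\to\mathbb R$ convex. This gives anisotropic total variation and its smooth approximations.

(iii) $-c\,z_jz_l$ with $c\ge0$. With (i), this gives ferromagnetic mean-field energies with arbitrary local fields.

(iv) In the variables $z=(-x,y)$, the term $h(x_j+y_l)$ with $h:\mathbb R\to\mathbb R$ convex.

(v) In the same variables, $h(x_jy_l)$ restricted to a box of positive values, if $h$ is $C^2$ and $th'(t)$ is nondecreasing. Indeed, its mixed derivative in $(x_j,y_l)$ is $(th')'$ evaluated at $x_jy_l$.

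Reversing the order of one of two blocks, as in (iv) and (v), is a classical device in game theory [21]. Nonconvex functions of differences, blur operators, and the spectral penalty of [15, sec. 7.2] are in general not submodular, and we do not cover them.

## 3 Preliminary facts

### 3.1 Comparison of minimizers

The first lemma is a form of Topkis' monotonicity theorem [19].

**Lemma 1.** *Let $\Phi$ be submodular, $u\le u'$ and $q\le q'$. Let $v\in\operatorname{dom}\Phi$ minimize $\Phi-\langle q,\cdot\rangle$ on $u+\mathbb R^I$, and let $v'\in\operatorname{dom}\Phi$ minimize $\Phi-\langle q',\cdot\rangle$ on $u'+\mathbb R^I$. If $v$ is the unique minimizer, or if $q_j<q'_j$ for all $j\in I$, then $v\le v'$.*

*Proof.* Put $r:=(v-v')_+$, which vanishes outside $I$. Then $v\wedge v'=v-r$ and $v\vee v'=v'+r$ are feasible for the respective problems. Hence

$$\Phi(v\wedge v')-\Phi(v)+\langle q,r\rangle\ge0,\qquad\Phi(v\vee v')-\Phi(v')-\langle q',r\rangle\ge0.$$

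By submodularity, the sum of the two left sides is at most $-\langle q'-q,r\rangle\le0$. So $v\wedge v'$ solves the first problem and $\langle q'-q,r\rangle=0$. Either hypothesis gives $r=0$. □

### 3.2 A submodular half-quadratic form

We use the additive half-quadratic construction of Geman and Yang [8]. The point of the next lemma is that, for two variables, it preserves submodularity.

**Lemma 2.** *Let $m\in\{1,2\}$, let $f:\mathbb R^m\to\mathbb R$ be submodular with an $L$-Lipschitz gradient, and let $c>L$. Then*

$$\varphi(p):=\max_u\Big\{f(u)-\frac c2\|u-p\|^2\Big\}$$

*is finite, lower semicontinuous and submodular. For each $u$, the function $p\mapsto\varphi(p)+\frac c2\|u-p\|^2$ has the unique minimizer $p(u):=u-\nabla f(u)/c$, and its minimum is $f(u)$.*

*Proof.* The maximized function is strongly concave, and $u$ is its maximizer if and only if $p=p(u)$. Thus $\varphi(p)+\frac c2\|u-p\|^2\ge f(u)$, with equality exactly when $p=p(u)$. As a supremum of continuous functions, $\varphi$ is lower semicontinuous.

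Submodularity is automatic for $m=1$. For $m=2$ it amounts to

$$f(s,t)+f(s',t')\le f(s,t')+f(s',t)\qquad\text{for }s\le s',\ t\le t'.$$

So a function $f$ of two variables is submodular if and only if its reflection $\check f(s,t):=f(s,-t)$ is supermodular. It follows that $\Psi(u,p):=\check f(u)-\frac c2\|u-p\|^2$ is supermodular on $\mathbb R^4$, and $\check\varphi(p)=\max_u\Psi(u,p)$. If $u,u'$ are the maximizers for $p,p'$, then

$$\check\varphi(p)+\check\varphi(p')\le\Psi(u\wedge u',p\wedge p')+\Psi(u\vee u',p\vee p')\le\check\varphi(p\wedge p')+\check\varphi(p\vee p').$$

Hence $\check\varphi$ is supermodular and $\varphi$ is submodular. □

### 3.3 A fact on monotone functions

This is the Hardy-Littlewood maximal inequality in the form needed for subsection 5.2.

**Lemma 3.** *Let $\nu:\mathbb R\to\mathbb R$ be nondecreasing with $\sup\nu-\inf\nu\le W$, and let $\kappa>0$. The set of $\lambda$ such that $\nu(\lambda+s)-\nu(\lambda-s)>\kappa s$ for some $s>0$ has measure at most $6W/\kappa$.*

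*Proof.* The set is measurable, because $s$ may be taken rational. Cover a compact subset by finitely many of the corresponding intervals $(\lambda-s,\lambda+s)$. By Vitali's lemma there are disjoint ones among them whose triples cover it. Their radii sum to at most $W/\kappa$. □

## 4 A length inequality for exact block minimization

In this section $\Phi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and submodular. We fix a vector $e\ge0$ and set $\Phi_\lambda:=\Phi-\lambda\langle e,\cdot\rangle$.

### 4.1 Comparison of two steps

For $u,v,u'\in\operatorname{dom}\Phi$ with $u\le u'$, define the finite numbers

$$A_\lambda(u,v):=\Phi_\lambda(u\wedge v)-\Phi_\lambda(v),\qquad V_\lambda(u,u'):=\Phi_\lambda(u)-\min_{[u,u']}\Phi_\lambda\ \ge0.$$

For a step from $u$ to $v$, $A_\lambda$ is the part of the decrease due to the coordinates that go up. The number $V_\lambda$ is the decrease still available to a run at $u$ without overtaking a run at $u'$.

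If $v$ minimizes $\Phi_\lambda$ on $u+\mathbb R^I$, then

$$0\le A_\lambda(u,v)\le\Phi_\lambda(u)-\Phi_\lambda(v).\tag{6}$$

The first inequality holds because $u\wedge v$ is feasible. Since $u\vee v$ is feasible too, $\Phi_\lambda(u\vee v)\ge\Phi_\lambda(v)$. Submodularity then gives $\Phi_\lambda(u\wedge v)\le\Phi_\lambda(u)$, which is the second inequality.

The next proposition is the core of the paper. Up to a telescoping term, $A_\lambda$ grows with $\lambda$ at a rate at least equal to the upward length of the step.

**Proposition 1.** *Let $\lambda'=\lambda+\varepsilon$ with $\varepsilon>0$, and let $u\le u'$ belong to $\operatorname{dom}\Phi$. Let $v$ minimize $\Phi_\lambda$ on $u+\mathbb R^I$, let $v'$ minimize $\Phi_{\lambda'}$ on $u'+\mathbb R^I$, and suppose that $v\le v'$. Then*

$$A_{\lambda'}(u',v')-A_\lambda(u,v)\ \ge\ V_{\lambda'}(v,v')-V_{\lambda'}(u,u')+\varepsilon\langle e,(v'-u)_+\rangle-\varepsilon\langle e,v'-v\rangle.\tag{7}$$

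*Proof.* Let $\omega$ minimize $\Phi_{\lambda'}$ on $[v,v']$. Outside $I$ we have $u=v\le\omega\le v'=u'$. We apply submodularity to three pairs of points of $\operatorname{dom}\Phi$.

*The pair $u'\wedge v'$ and $\omega$.* Its minimum is $u'\wedge\omega$. Its maximum lies in $u'+\mathbb R^I$, so the value of $\Phi_{\lambda'}$ there is at least $\Phi_{\lambda'}(v')$. Hence

$$\Phi_{\lambda'}(\omega)+A_{\lambda'}(u',v')\ge\Phi_{\lambda'}(u'\wedge\omega).\tag{8}$$

*The pair $u'\wedge\omega$ and $u$.* Its minimum is $u\wedge\omega$, and its maximum lies in $[u,u']$. Hence

$$\Phi_{\lambda'}(u'\wedge\omega)+V_{\lambda'}(u,u')\ge\Phi_{\lambda'}(u\wedge\omega).\tag{9}$$

*The pair $u\wedge\omega$ and $v$.* Its minimum is $u\wedge v$. Its maximum lies in $u+\mathbb R^I$, so the value of $\Phi_\lambda$ there is at least $\Phi_\lambda(v)$. Hence

$$\Phi_\lambda(u\wedge\omega)\ge\Phi_\lambda(u\wedge v)=\Phi_\lambda(v)+A_\lambda(u,v).$$

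Passing from $\lambda$ to $\lambda'$ and using $u\wedge\omega\le u\wedge v'$, we get

$$\Phi_{\lambda'}(u\wedge\omega)\ge\Phi_{\lambda'}(v)+A_\lambda(u,v)+\varepsilon\langle e,v-u\wedge v'\rangle.\tag{10}$$

Add (8), (9) and (10). The result is (7), because $\Phi_{\lambda'}(v)-\Phi_{\lambda'}(\omega)=V_{\lambda'}(v,v')$ and $v-u\wedge v'=(v'-u)_+-(v'-v)$. □

### 4.2 The length inequality

**Theorem 1.** *Let $u^0\in\operatorname{dom}\Phi$ and let $I_1,\dots,I_K$ be sets of indices. For every $\lambda\in[a,b]$, put $u^0(\lambda):=u^0$ and let $u^k(\lambda)$ minimize $\Phi_\lambda$ on $u^{k-1}(\lambda)+\mathbb R^{I_k}$. Suppose that, for each $k$, either this minimizer is unique for all $\lambda$, or $e_j>0$ for all $j\in I_k$. Then each $u^k$ is nondecreasing in $\lambda$, and*

$$\int_a^b\sum_{k=1}^K\big\langle e,(u^k(\lambda)-u^{k-1}(\lambda))_+\big\rangle\,d\lambda\le\Phi_b(u^0)-\Phi_b(u^K(b)),\tag{11}$$

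$$\int_a^b\sum_{k=1}^K\big\langle e,(u^{k-1}(\lambda)-u^k(\lambda))_+\big\rangle\,d\lambda\le\Phi_a(u^0)-\Phi_a(u^K(a)).\tag{12}$$

*Proof.* Monotonicity follows from Lemma 1 by induction on $k$. In particular the integrands are measurable. Denote the integrand of (11) by $P(\lambda)$, and set

$$A(\lambda):=\sum_{k=1}^KA_\lambda\big(u^{k-1}(\lambda),u^k(\lambda)\big),\qquad Q(\lambda):=\sum_{k=1}^K\langle e,u^k(\lambda)\rangle.$$

Let $a\le\lambda<\lambda'=\lambda+\varepsilon\le b$. Apply Proposition 1 to step $k$ of the runs for $\lambda$ and $\lambda'$, and sum over $k$. The terms $V_{\lambda'}$ telescope to

$$V_{\lambda'}\big(u^K(\lambda),u^K(\lambda')\big)-V_{\lambda'}(u^0,u^0)\ge0,$$

since $V_{\lambda'}(u^0,u^0)=0$. Moreover, for every $t\in[\lambda,\lambda']$, monotonicity gives

$$(u^k(\lambda')-u^{k-1}(\lambda))_+\ge(u^k(t)-u^{k-1}(t))_+ .$$

Therefore

$$A(\lambda')-A(\lambda)\ge\int_\lambda^{\lambda'}P(t)\,dt-\varepsilon\big(Q(\lambda')-Q(\lambda)\big).$$

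Summing over a partition of $[a,b]$ into intervals of length $\varepsilon$ yields

$$\int_a^bP(t)\,dt\le A(b)-A(a)+\varepsilon\big(Q(b)-Q(a)\big).$$

Let $\varepsilon\to0$. By (6), $A(a)\ge0$ and $A(b)\le\Phi_b(u^0)-\Phi_b(u^K(b))$, which proves (11).

To obtain (12), apply (11) on $[-b,-a]$ to the submodular function $u\mapsto\Phi(-u)$ and the iterates $\lambda\mapsto-u^k(-\lambda)$. □

## 5 Convergence analysis of ASAP

### 5.1 Finite length

The explicit step on $F$ prevents a direct use of Theorem 1. We remove it by adding variables.

**Proposition 2.** *Let Assumption (S) hold. There exist a proper, lower semicontinuous and submodular function $\Phi(z,p)$ and a map $z\mapsto p(z)$, both independent of $\lambda$, such that:*

(a) *for $z\in\operatorname{dom}H$, $p(z)$ is the unique minimizer of $\Phi(z,\cdot)$, and $\Phi(z,p(z))=J(z)$;*

(b) *for $z\in z'+\mathbb R^{B_i}$,*

$$\Phi(z,p(z'))=F(z')+\langle\nabla F(z'),z-z'\rangle+H(z)+\frac1{2\tau_i}\|z-z'\|^2.$$

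*Proof.* Since $\tau_i\mathrm L_i<1$, we can choose $c_\alpha>L_\alpha$ such that $\sum_{\alpha:\,j\in S_\alpha}c_\alpha<1/\tau_i$ for all $i$ and all $j\in B_i$. For each $j$, add a term $f_\alpha=0$ with $S_\alpha=\{j\}$ and a suitable $c_\alpha>0$, so that

$$\sum_{\alpha:\,j\in S_\alpha}c_\alpha=\frac1{\tau_i}\qquad\forall\,j\in B_i.\tag{13}$$

Let $\varphi_\alpha$ and $p_\alpha(\cdot)$ be given by Lemma 2. Define $p(z):=(p_\alpha(z_{S_\alpha}))_\alpha$ and

$$\Phi(z,p):=H(z)+\sum_\alpha\Big(\varphi_\alpha(p_\alpha)+\frac{c_\alpha}2\|z_{S_\alpha}-p_\alpha\|^2\Big).$$

Every term is lower semicontinuous and submodular, and (a) follows from Lemma 2. Expanding the square gives

$$\varphi_\alpha(p_\alpha(u'))+\frac{c_\alpha}2\|u-p_\alpha(u')\|^2=f_\alpha(u')+\langle\nabla f_\alpha(u'),u-u'\rangle+\frac{c_\alpha}2\|u-u'\|^2.$$

Summing over $\alpha$ and using (13) proves (b). □

**Theorem 2.** *Let Assumption (S) hold and let $\{z^k(\lambda)\}_{k\in\mathbb N}$ be generated by Algorithm 1. Put*

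$$\ell(\lambda):=\sum_{k=1}^\infty\|z^k(\lambda)-z^{k-1}(\lambda)\|_1,\qquad\Delta_\lambda:=J_\lambda(z^0)-\lim_{k\to\infty}J_\lambda(z^k(\lambda)).$$

*Then the following hold:*

(a) $\displaystyle\int_a^b\ell(\lambda)\,d\lambda\le\Delta_a+\Delta_b<+\infty$;

(b) *for almost every $\lambda\in[a,b]$, the iterates have finite length and converge to a point $z^*(\lambda)$;*

(c) *if $H=\widetilde H+\chi_{\mathcal D}$, where $\mathcal D$ is a possibly unbounded box and $\widetilde H$ is $C^1$ near $\mathcal D$, and if every block is chosen infinitely often, then $z^*(\lambda)$ is a critical point of $J_\lambda$.*

*Proof.* Take $\Phi$ from Proposition 2, and let $e$ equal $1$ on the coordinates of $z$ and $0$ on those of $p$. By that proposition, both arrows in

$$(z^{k-1},p(z^{k-1}))\to(z^k,p(z^{k-1}))\to(z^k,p(z^k))$$

are exact block minimizations of $\Phi_\lambda$. In the first, $e$ is positive on the block. In the second, the minimizer is unique. The initial point does not depend on $\lambda$, and $\Phi_\lambda(z^k,p(z^k))=J_\lambda(z^k)$.

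Apply Theorem 1 to the first $2K$ arrows, add (11) and (12), and let $K\to\infty$. Monotone convergence gives (a), and (b) follows.

For (c), write $\mathcal D=\prod_i\mathcal D_i$. Whenever $i_k=i$, Fermat's rule for (5) reads

$$\lambda\mathbf 1-\nabla_iF(z^{k-1})-\nabla_i\widetilde H(z^k)-\frac1{\tau_i}\big(z^k_{(i)}-z^{k-1}_{(i)}\big)\in\mathcal N_{\mathcal D_i}(z^k_{(i)}).$$

The normal cone has a closed graph. Passing to the limit along these $k$, for each $i$, gives $0\in\partial J_\lambda(z^*(\lambda))$. □

**Remark 1.** [Sharpness] Take $d=1$, $F=0$, $H=\chi_{[0,1]}$, $z^0=0$ and $[a,b]=[0,1]$. Then $\ell(\lambda)=1$ for $\lambda>0$, $\Delta_0=0$ and $\Delta_1=1$, so (a) is an equality.

Submodularity cannot be dropped. For $F=0$, one block and $H(z)=\exp(z_1-z_2)+(z_1+z_2)^2$, every $J_\lambda$ is lower bounded, yet $z_1^k-z_2^k\to-\infty$ for every $\lambda$.

**Remark 2.** [Exceptional values] For $d=1$, $F=0$, $H(z)=\exp(-z)$ and $[a,b]=[-1,0]$, one has $\ell(0)=+\infty$.

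More generally, at one prescribed value of $\lambda$, submodular problems contain all smooth ones, by a construction in the spirit of Smale [16]. Let $f$ be $C^2$, constant in the direction $\mathbf 1$, with $\|\nabla^2f\|\le L$. For any compact box $\mathcal D$, the function $H=f-\frac L2\langle\mathbf 1,\cdot\rangle^2+\chi_{\mathcal D}$ is submodular. Take $F=0$, one block, $\tau_1(d+1)L<1$, $\lambda=0$ and $z^0\perp\mathbf 1$. Then Algorithm 1 coincides with the proximal point method for $f$, as long as the latter stays in $\mathcal D$.

### 5.2 Error bound and linear convergence

We now return to smooth multiconvex coupling terms, as in [15].

**Assumption (R)** $H=\widetilde H+\chi_{\mathcal D}$, where $\mathcal D$ is a box with sides of length at most $R$. On $\mathcal D$, the function $\widetilde H$ is convex in each block and has an $M$-Lipschitz gradient. The update is sequential.

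The iterates are then uniquely defined for every $\lambda\in\mathbb R$. Write $\zeta^k:=z^{kN}$ for the result of $k$ sweeps, and set

$$\beta:=M+\frac2{\min_i\tau_i},\qquad\rho:=\frac1{2\max_i\tau_i}.$$

The function in (5) is now $1/\tau_i$-strongly convex, so a step decreases $J_\lambda$ by at least $(1/\tau_i-\mathrm L_i/2)$ times its squared length. Hence

$$J_\lambda(\zeta^{k-1})-J_\lambda(\zeta^k)\ge\rho\|\zeta^k-\zeta^{k-1}\|^2.\tag{14}$$

For $q\in\mathbb R^d$, let $T_q:\mathcal D\to\mathcal D$ denote one sweep for the objective $J-\langle q,\cdot\rangle$. We abbreviate $T_{\lambda\mathbf 1}$ to $T_\lambda$.

**Lemma 4.** *Let Assumptions (S) and (R) hold. Then:*

(a) *$T_q(z)$ is nondecreasing in $(z,q)$;*

(b) *$T_q(z)=z$ if and only if $q\in\partial J(z)=\nabla F(z)+\nabla\widetilde H(z)+\mathcal N_{\mathcal D}(z)$;*

(c) *for any $z,z'\in\mathcal D$ and any $q$, there is $r$ such that $T_q(z')=T_{q+r}(z)$ and $\|r\|_\infty\le\beta\|z-z'\|$.*

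*Proof.* Statement (a) follows from Lemma 1, applied to the two minimizations of Proposition 2. By convexity, $v=T_q(z)$ if and only if, for every $i$,

$$q_{(i)}-\nabla_iF(v_{(<i)},z_{(\ge i)})-\nabla_i\widetilde H(v_{(\le i)},z_{(>i)})-\frac1{\tau_i}(v_{(i)}-z_{(i)})\in\mathcal N_{\mathcal D_i}(v_{(i)}).\tag{15}$$

Taking $v=z$ gives (b). For fixed $v$, the left side of (15) is $\beta$-Lipschitz in $z$. Its variation can be absorbed in $q_{(i)}$, which gives (c). □

**Theorem 3.** *Let Assumptions (S) and (R) hold, fix $z^0\in\mathcal D$ and $\delta>0$, and put $\kappa:=6dR/\delta$. For all $\lambda$ outside a set of measure at most $\delta$, the sequence $\zeta^k$ converges to a point $z^*$, and:*

(a) *for every $k\ge0$,*

$$\frac1d\|\zeta^k-z^*\|_1\le\frac{6R}\delta\operatorname{dist}_\infty\big(0,\partial J_\lambda(\zeta^k)\big);$$

(b) *with $\Gamma:=\beta^2(\kappa+\beta\kappa^2/2)/\rho$, for every $k\ge0$,*

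$$\|\zeta^{k+1}-z^*\|_1\le\kappa\beta\sqrt{\Delta_\lambda/\rho}\ \big(1+1/\Gamma\big)^{-k/2};$$

(c) *$z^*$ is a strict local minimizer of $J_\lambda$.*

*Proof.* (a) The componentwise upper limit $Z(t):=\limsup_k\zeta^k(t)$ belongs to $\mathcal D$ and is nondecreasing in $t\in\mathbb R$. Apply Lemma 3 to $\nu=\langle\mathbf 1,Z\rangle$ with $W=dR$. For $\lambda$ outside a set of measure at most $\delta$,

$$\|Z(\lambda+s)-Z(\lambda-s)\|_1\le\kappa s\qquad\forall\,s\ge0.\tag{16}$$

Fix such a $\lambda$, and let $s_k:=\operatorname{dist}_\infty(0,\partial J_\lambda(\zeta^k(\lambda)))$. By Lemma 4(b), $\zeta^k(\lambda)$ is a fixed point of $T_q$ for some $q$ with $(\lambda-s_k)\mathbf 1\le q\le(\lambda+s_k)\mathbf 1$. Lemma 4(a) and induction on $l$ then give

$$\zeta^l(\lambda-s_k)\le\zeta^k(\lambda)\le\zeta^l(\lambda+s_k)\qquad\forall\,l\ge k.$$

So both $\zeta^k(\lambda)$ and $Z(\lambda)$ lie in $[Z(\lambda-s_k),Z(\lambda+s_k)]$, and (16) yields $\|\zeta^k-Z(\lambda)\|_1\le\kappa s_k$.

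Lemma 4(c) with $z'=\zeta^{k-1}$ and $z=\zeta^k$, followed by Lemma 4(b), shows that

$$s_k\le\beta\|\zeta^k-\zeta^{k-1}\|.\tag{17}$$

By (14), $s_k\to0$. Hence $\zeta^k$ converges to $z^*:=Z(\lambda)$, which is a critical point, and (a) holds.

(b) We argue as Luo and Tseng [14]. Let $g_k:=J_\lambda(\zeta^k)-J_\lambda(z^*)$. The gradient of $F+\widetilde H$ is $\beta$-Lipschitz on the convex set $\mathcal D$. Together with (a), (17) and (14), this gives

$$g_k\le s_k\|\zeta^k-z^*\|_1+\frac\beta2\|\zeta^k-z^*\|^2\le\Big(\kappa+\frac{\beta\kappa^2}2\Big)s_k^2\le\Gamma(g_{k-1}-g_k).$$

Thus $g_k\le(1+1/\Gamma)^{-k}\Delta_\lambda$. Finally, $\|\zeta^{k+1}-z^*\|_1\le\kappa s_{k+1}\le\kappa\beta\sqrt{g_k/\rho}$.

(c) Since $\delta$ is arbitrary in (a), $T_t(Z(t))=Z(t)$ for almost every $t$. Discarding a further null set, we assume that the monotone map $Z$ is differentiable at $\lambda$. Take $\gamma>\|Z'(\lambda)\|$ and $\theta:=\beta\gamma/(1+\beta\gamma)$. There is $\bar s>0$ such that

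$$\|Z(\lambda\pm s)-Z(\lambda\pm\theta s)\|\le\gamma(1-\theta)s=\theta s/\beta\qquad\text{for }0<s\le\bar s.$$

By avoiding a null set of values of $\bar s$, we also ensure that $T_t(Z(t))=Z(t)$ for all $t=\lambda\pm\theta^l\bar s$, $l\ge0$. For $s=\theta^l\bar s$, parts (c) and (a) of Lemma 4 give

$$T_\lambda(Z(\lambda+s))\le T_{\lambda+\theta s}(Z(\lambda+\theta s))=Z(\lambda+\theta s),$$

and likewise $T_\lambda(Z(\lambda-s))\ge Z(\lambda-\theta s)$. So $T_\lambda$ maps $\mathcal Q_l:=[Z(\lambda-\theta^l\bar s),Z(\lambda+\theta^l\bar s)]$ into $\mathcal Q_{l+1}$. These boxes shrink to $z^*$.

Let $z\in\mathcal D$ with $0<\|z-z^*\|\le\bar s/\beta$. By Lemma 4 again,

$$Z(\lambda-\bar s)\le T_{\lambda-\bar s}(z^*)\le T_\lambda(z)\le T_{\lambda+\bar s}(z^*)\le Z(\lambda+\bar s).$$

The sweeps started at $z$ therefore enter $\mathcal Q_0$ and converge to $z^*$. In particular $T_\lambda(z)\ne z$, and (14) gives $J_\lambda(z)>J_\lambda(T_\lambda(z))\ge J_\lambda(z^*)$. □

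The constant in (a) is independent of the dimension. The rate in (b) is not, but $\Gamma$ grows only quadratically with $d/\delta$.

## 6 Application to Hadamard coupling terms

Let $\Omega\subset\mathbb Z^2$ be a rectangle with $n$ pixels. For $\lambda\in[0,\Lambda]$ we consider

$$J_\lambda(x,y)=F(x)+G(y)+\eta\sum_{j\in\Omega}h(x_jy_j;w_j)+\lambda\sum_{j\in\Omega}(x_j-y_j)+\chi_{\mathcal D_x}(x)+\chi_{\mathcal D_y}(y).\tag{18}$$

Here $\eta>0$, $\mathcal D_x=[a_x,b_x]^\Omega$ and $\mathcal D_y=[a_y,b_y]^\Omega$ are bounded with $a_x,a_y>0$, and $0\le w_-\le w_j\le w_+$. The regularizers are

$$F(x)=\sum_j\psi_1(D^v_jx)+\sum_j\psi_2(D^h_jx),\qquad G(y)=\sum_j\psi_3(D^v_jy)+\sum_j\psi_4(D^h_jy),$$

where $D^v_j$ and $D^h_j$ are the vertical and horizontal differences inside $\Omega$. The functions $\psi_m$ are convex with Lipschitz derivatives, and may be zero. Up to a constant, the term in $\lambda$ is the penalty $\lambda(\|x\|_1+\|b_y\mathbf 1-y\|_1)$, which acts on the scale ambiguity $(x,y)\mapsto(tx,y/t)$.

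The step-sizes obey

$$4\tau(\operatorname{Lip}\psi_1'+\operatorname{Lip}\psi_2')<1,\qquad4\sigma(\operatorname{Lip}\psi_3'+\operatorname{Lip}\psi_4')<1,$$

which is half the range used in [15]. We write $(x^k,y^k)$ for the result of $k$ sweeps. Put

$$R:=\max\{b_x-a_x,\,b_y-a_y\},\qquad M_0:=4\max_m\max_{|t|\le R}|\psi_m'(t)|.$$

Then $M_0$ bounds every partial derivative of $F$ and $G$ on the boxes.

**Assumption (P)** The initial point belongs to $\mathcal D_x\times\mathcal D_y$, and one of the following holds:

(a) [Poisson data] $h(t;w)=t-w\log t$;

(b) [Least squares] $h(t;w)=\frac12(t-w)^2$, with $x_j^0y_j^0>w_j/2$ for all $j$ and $\eta\,w_-\min\{a_x,a_y\}>2(M_0+\Lambda)$.

Case (b) requires a large fidelity weight, as is natural when the noise is small. For smoothed total variation with $|\psi_m'|\le1$ one has $M_0\le4$, whatever the smoothing parameter.

### 6.1 Reduction to a submodular problem

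In case (a), $th'(t;w)=t-w$ is increasing, so Example 1(v) applies. In case (b), $th'(t;w)$ is increasing only for $t\ge w/2$. We therefore define

$$\widetilde h(t;w):=\begin{cases}\frac12(t-w)^2&\text{if }t\ge w/2,\\[2pt]\frac{w^2}8-\frac{w^2}4\log\frac{2t}w&\text{if }0<t<w/2.\end{cases}$$

This function is convex and $C^2$ in $t$, and $t\widetilde h'(t;w)$ is nondecreasing.

**Lemma 5.** *Let (P)(b) hold and $\lambda\in[0,\Lambda]$. Replacing $h$ by $\widetilde h$ does not change the iterates of ASAP. All iterates satisfy $x_jy_j>w_j/2$ for every $j$, and so does their limit when it exists.*

*Proof.* The updates decouple over the pixels. Consider an $x$-update from a point with $x_jy_j>w_j/2$. The unconstrained minimizer at pixel $j$ is

$$\hat x=\frac{x_j-\tau(\partial_jF(x)+\lambda)+\tau\eta w_jy_j}{1+\tau\eta y_j^2}.$$

By (P)(b),

$$(1+\tau\eta y_j^2)\Big(\hat xy_j-\frac{w_j}2\Big)=x_jy_j-\frac{w_j}2+\tau y_j\Big(\frac{\eta w_jy_j}2-\partial_jF(x)-\lambda\Big)>0.$$

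Hence $\hat x$ is also the stationary point of the strictly convex scalar problem built with $\widetilde h$. In both problems the new value is the projection of $\hat x$ on $[a_x,b_x]$. It lies between $x_j$ and $\hat x$, so its product with $y_j$ exceeds $w_j/2$. The $y$-update is treated in the same way.

A limit is a fixed point of the iteration, hence a critical point, and it satisfies $x_jy_j\ge w_j/2$. Suppose that equality holds at pixel $j$. By (P)(b), the partial derivatives of the smooth part of $J_\lambda$ in $x_j$ and in $y_j$ are both negative. This forces $x_j=b_x$ and $y_j=b_y$, which contradicts $b_xb_y\ge x_j^0y_j^0>w_j/2$. □

### 6.2 Bounds independent of the image size

Put $\mathrm d^k:=(x^k-x^{k-1},\,y^k-y^{k-1})$.

**Theorem 4.** *Let Assumption (P) hold. There is a constant $C$, independent of $\Omega$, $w$ and $(x^0,y^0)$, such that:*

(a) $\displaystyle\int_0^\Lambda\frac1n\sum_{k=1}^\infty\|\mathrm d^k\|_1\,d\lambda\le C$;

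(b) *for almost every $\lambda\in[0,\Lambda]$, the iterates converge linearly to a strict local minimizer $(x^*,y^*)$ of $J_\lambda$;*

(c) *for every $\delta>0$, for all $\lambda\in[0,\Lambda]$ outside a set of measure at most $\delta$, and for all $K\ge1$,*

$$\min_{1\le k\le K}\frac1n\operatorname{dist}_1\big(0,\partial J_\lambda(x^k,y^k)\big)\le\frac C{\delta K},\qquad\frac1n\big\|(x^K,y^K)-(x^*,y^*)\big\|_1\le\frac C\delta\|\mathrm d^K\|_\infty.$$

*Proof.* In the least squares case, replace $h$ by $\widetilde h$. By Lemma 5, this changes neither the iterates nor the objective near the iterates and their limit. In the variables $z=(-x,y)$, (18) then has the form (3) with $d=2n$. Assumption (S) holds by Example 1, and Assumption (R) holds because the fidelity is convex and $C^2$. The step-sizes are admissible: the gradient of $\psi(u_1-u_2)$ has Lipschitz constant $2\operatorname{Lip}\psi'$, and each pixel belongs to at most two differences in each direction.

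On the boxes, $J_0$ and $J_\Lambda$ are sums of $O(n)$ uniformly bounded terms. So $\Delta_0+\Delta_\Lambda=O(n)$, and (a) follows from Theorem 2. Statement (b) follows from Theorem 3 by letting $\delta\to0$.

For (c), the optimality conditions (15) provide an element of $\partial J_\lambda(x^k,y^k)$. Its entries at pixel $j$ are bounded by a fixed constant times the sum of the absolute entries of $\mathrm d^k$ at $j$ and its four neighbours. Hence, with $C'$ independent of $\Omega$,

$$\operatorname{dist}_p\big(0,\partial J_\lambda(x^k,y^k)\big)\le C'\|\mathrm d^k\|_p\qquad\text{for }p=1\text{ and }p=\infty.$$

The first bound follows from (a) and Markov's inequality, and the second from Theorem 3(a). Each is applied with $\delta/2$, and $C$ is enlarged accordingly. □

The last estimate justifies a common stopping rule. The mean distance of the pixels to their limits is controlled by the largest change in the last sweep, with a constant that does not depend on the size of the image.

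### 6.3 Infinite images

The update of a pixel involves only that pixel and its four neighbours, and the step-sizes are fixed. So the same formulas define ASAP on all of $\mathbb Z^2$, although the sums in (18) no longer converge.

**Theorem 5.** *Let $(w_j,x_j^0,y_j^0)_{j\in\mathbb Z^2}$ be a random field with a translation-invariant law. Suppose that, almost surely, $w_-\le w_j\le w_+$ for all $j$ and Assumption (P) holds. Then, with the constant $C$ of Theorem 4, every pixel $j$ satisfies*

$$\int_0^\Lambda\mathbb E\sum_{k=1}^\infty\big(|x_j^k-x_j^{k-1}|+|y_j^k-y_j^{k-1}|\big)\,d\lambda\le C.$$

*Consequently, for almost every $\lambda\in[0,\Lambda]$, almost surely, all pixels converge with finite length, and the limit satisfies the first-order optimality conditions at every pixel.*

*Proof.* Fix $K$. The first $K$ iterates at pixel $j$ are continuous functions of $\lambda$ and of the field within graph distance $K$ of $j$. By translation invariance,

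$$E_K:=\int_0^\Lambda\mathbb E\sum_{k=1}^K\big(|x_j^k-x_j^{k-1}|+|y_j^k-y_j^{k-1}|\big)\,d\lambda$$

does not depend on $j$.

Let $\Omega$ be a square of side $m>2K$, and run ASAP on the restriction of the field to $\Omega$. At the $(m-2K)^2$ pixels whose distance to $\mathbb Z^2\setminus\Omega$ exceeds $K$, the finite and infinite runs agree for $K$ sweeps. Taking expectations in Theorem 4(a) gives

$$(m-2K)^2E_K\le Cm^2.$$

Letting $m\to\infty$ and then $K\to\infty$ proves the bound.

There are countably many pixels, so for almost every $\lambda$ all of them have finite length almost surely. The optimality conditions of the updates at a pixel involve finitely many coordinates, and they pass to the limit as in Theorem 2(c). □

**Remark 3.** Theorem 5 requires no independence, mixing or nondegeneracy of the data. In particular it applies to a periodic image, made stationary by a uniformly random shift.
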